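# Sharp Approximation Thresholds for Entropy-based Lumping of Nominal Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lumping a nominal covariate means partitioning its levels into cliques of a preference graph, each holding at least $q$ samples, while keeping as much entropy as possible. Koning showed that this problem is NP-complete. We determine how far it must be relaxed to become tractable, assuming $\mathrm P\ne\mathrm{NP}$ and that every level is observed.

Let $q$ be a large constant, let each level occur at most $W$ times, and suppose that a valid lumping exists. If $W=o(q/\log q)$, the largest threshold that can be guaranteed in polynomial time is $(1+o(1))q/\log q$. For all $W=o(q)$, its logarithm is $(1+o(1))\min\{\log q,q/W\}$. The algorithms are deterministic and lose no entropy relative to the optimum at threshold $q$.

If instead $q$ is part of the input, may not be relaxed, and one valid lumping is supplied, the best additive entropy error achievable in polynomial time is exactly $\log 3$. As a by-product, every $d$-regular graph has a spanning forest of stars with at least $(1-o(1))d/\log d$ edges each. This gives the sharp constant in a theorem of Alon and Wormald.

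## Contents

1. Introduction
2. Theoretical Background
3. The Relaxed Problem
4. The Strict Problem
5. Conclusion

## 1 Introduction

A regression coefficient that rests on a handful of observations is unreliable, so rare levels of a categorical covariate are often merged before a model is fitted. Koning [Kon26] formulated this as an optimisation problem. Each merged level must hold at least $q$ samples, only mutually compatible levels may be merged, and the empirical entropy is to be maximised. His main complexity result is that the nominal problem is NP-complete [Kon26, Lem. 3.8]. It is hard even to decide whether a valid lumping exists, so the problem is inapproximable as stated [Kon26, Lem. 3.13, Cor. 3.15].

This leaves two questions. The threshold is a tuning parameter, so one may ask by how much it has to be lowered before a lumping can be found efficiently. If it cannot be lowered, one may ask how much of the hardness remains once some valid lumping is known.

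We answer the first question for large fixed $q$, when every level occurs between $1$ and $W$ times. If $W=o(q/\log q)$, lowering the threshold by a factor $(1+o(1))\log q$ is sufficient, and it is necessary unless $\mathrm P=\mathrm{NP}$. Around $W=q/\log q$ there is a transition. Beyond it, and while $W=o(q)$, the attainable threshold falls to $\exp((1+o(1))q/W)$. For the second question, with $q$ part of the input, the answer is an additive error of exactly $\log 3$.

Several related problems have been studied. Hell and Kirkpatrick [HK84] showed that partitioning a graph into cliques of size at least $q$ is NP-complete for each fixed $q\ge3$, which is the case where all counts equal one. Without preference constraints, Du, Eppstein, Goodrich and Lueker [DEGL09] minimise the largest lump subject to a threshold. Cicalese, Gargano and Vaccaro [CGV18] maximise entropy for a prescribed number of lumps. Both of these papers prove strong NP-hardness and give approximation algorithms. We know of no earlier approximation threshold for lumping with a preference graph.

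Our lower bound builds on the logarithmic hardness of set cover, due to Feige [Fei98] and, for sets of bounded size, to Trevisan [Tre01]. Those results do not apply directly, because turning each set into a clique creates unintended cliques, which can make covering easy. We cut the sets into random pieces so that all unintended cliques are small.

The closest predecessor of our algorithm is due to Alon and Wormald [AW10]. Using the local lemma and Hall's theorem, they partition every $d$-regular graph, for large $d$, into stars with at least $d/(7\log d)$ edges. Diskin, Hoshen and Zhukovskii [DHZ24] obtained the optimal constant $1$ for random regular graphs. We reach this constant for all regular graphs, and for lumping, by controlling the average overlap within each chosen set.

Section 2 collects definitions and the published results that we use. Section 3 treats the problem with a relaxed threshold, first its hardness and then its algorithms. Section 4 does the same for the strict threshold, and section 5 concludes.

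## 2 Theoretical Background

### 2.1 Lumping

An *instance* consists of a set $L$ of $m$ levels, a *preference graph* $G$ on $L$, and a sample of size $n$. The *count* $N(l)$ is the number of samples with level $l$, and $N(C)=\sum_{l\in C}N(l)$. Throughout, we assume that $N(l)\ge1$ for every level. Logarithms are natural unless a base is shown, and $[k]=\{1,\dots,k\}$.

**Definition 2.1.** A *$t$-lumping* is a partition $L'$ of $L$ into cliques of $G$, called *lumps*, each with count at least $t$. Its *empirical entropy* is
$$\hat H(L')=\sum_{C\in L'}\frac{N(C)}n\log\frac n{N(C)}.$$

**Lemma 2.2.** *If all counts are at most $W$ and $t>0$, then every $t$-lumping can be refined in polynomial time to one whose lumps have counts in $[t,2t+W)$.*

*Proof.* From a lump with count at least $2t+W$, remove levels one at a time until the removed count is at least $t$. The removed part has count less than $t+W$, so the rest has count more than $t$. Both parts are cliques. Repeat as long as possible. $\square$

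**Corollary 2.3.** *If moreover $2t+W\le q$, the refined lumping has at least the entropy of every $q$-lumping.*

*Proof.* Its entropy is at least $\log(n/q)$, whereas that of a $q$-lumping is at most $\log(n/q)$. $\square$

### 2.2 Probability and Rounding

We need the Chernoff bounds, the Beck–Fiala rounding theorem and a deterministic local lemma.

**Lemma 2.4** ([McD98]). *Let $Y$ be a sum of independent random variables with values in $[0,b]$, and let $\mu=\mathbb E Y$. For $t>0$,*
$$\mathbb P(Y\ge\mu+t)\le\exp\Big(-\frac{t^2}{b(2\mu+t)}\Big),\qquad \mathbb P(Y\le\mu-t)\le\exp\Big(-\frac{t^2}{2b\mu}\Big).$$

**Lemma 2.5** ([BF81]). *Let $M$ be a $0/1$ matrix with at most $t$ ones in each column, and let $y\ge0$ be a rational vector. An integer vector $z\ge0$ with $\|Mz-My\|_\infty\le t$ can be found in polynomial time.*

**Lemma 2.6** ([MT10, Thm. 1.4]). *Consider independent $0/1$ variables with a fixed rational bias, and a finite family of bad events. Suppose that each event $E$ depends on $\operatorname{var}(E)=O(1)$ variables, and that each variable affects $O(1)$ events. Let $x(E)\in(0,\frac12]$ be weights such that the events affected by any one variable have total weight at most $\eta$. If*
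$$\mathbb P(E)\le\tfrac12\,x(E)\exp(-2\eta\operatorname{var}(E))\quad\text{for every }E,\tag{2.1}$$
*then an outcome avoiding all bad events can be found in deterministic polynomial time.*

This form follows from the cited theorem because $1-x\ge e^{-2x}$ on $[0,\frac12]$.

### 2.3 Label Cover

A *label cover instance* consists of a simple bipartite graph with sides $U$ and $V$, alphabets $A$ and $B$, and a map $\pi_e:A\to B$ for every edge $e$. A labelling $\sigma$ maps $U$ to $A$ and $V$ to $B$. It satisfies $e=uv$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by one labelling.

**Theorem 2.7** ([ALM+98; Raz98], see [Fei98, Sec. 2]). *There is a constant $c_0>0$ such that, for every fixed integer $p\ge1$, it is NP-hard to distinguish value $1$ from value at most $2^{-c_0p}$. This holds with $|A|=7^p$ and $|B|=2^p$, with all degrees in $U$ equal to $3^p$ and all degrees in $V$ equal to $5^p$.*

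## 3 The Relaxed Problem

### 3.1 Problem Formalisation

We allow the algorithm to meet a lower threshold than the one promised.

**Problem 3.1.** Fix positive integers $q$, $W$ and $r\le q$. Given an instance with counts in $[W]$ that has a $q$-lumping, find an $r$-lumping.

Let $r^*(q,W)$ be the largest $r$ for which problem 3.1 has a deterministic polynomial-time algorithm. The polynomial may depend on $q$ and $W$. Our main result is the following.

**Theorem 3.2.** *Assume $\mathrm P\ne\mathrm{NP}$. Let $q\to\infty$ and $W=W(q)\ge1$.*

1. *If $W=o(q/\log q)$, then*
$$r^*(q,W)=(1+o(1))\frac q{\log q}.$$
2. *If $W=o(q)$, then*
$$\log r^*(q,W)=(1+o(1))\min\Big\{\log q,\frac qW\Big\}.$$

*In both cases these asymptotics are attained by algorithms whose output has at least the entropy of every $q$-lumping.*

The upper bounds are proved in section 3.2 and the lower bounds in section 3.3.

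### 3.2 Characterisation

Both upper bounds come from one statement about covering a graph with cliques.

**Lemma 3.3.** *Fix $\delta\in(0,\frac1{10}]$ and a sufficiently large integer $s$. Consider inputs $(G,K)$ in which $G$ has at most $(1+3\delta)sK$ vertices and no clique larger than $(1+3\delta)s$. It is NP-hard to distinguish the following cases.*

- *Yes: the vertices can be partitioned into $K$ cliques, each of size at least $s$.*
- *No: the vertices cannot be covered by $(1-4\delta)K\log s$ or fewer cliques.*

The reduction follows the partition-system approach of Feige [Fei98], with constant parameters as in [Tre01] and an agreement argument as in [Mos15]. The additional ingredient is the second family of coordinates, $h_{i,a}$, introduced below.

**The Gadget.** Until the end of the proof of lemma 3.3, asymptotic notation refers to $s\to\infty$ with $\delta$ fixed. Let $p$ be the least integer with $2^{-c_0p}\le(\log s)^{-3}$, and let $A,B$ be the alphabets of theorem 2.7. Put
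$$k=\lceil1/\delta\rceil,\qquad \Delta=3^pk\prod_{i=1}^{k-1}(5^p-i),\qquad \nu=\lceil(1+\delta)s/\Delta\rceil .$$
Then $|A|$, $|B|$ and $\Delta$ are $(\log s)^{O(1)}$, and $\nu=s^{1-o(1)}$. Let $P$ be a set of $ks\nu$ points. Since $\Delta\ge3k$, we have $|P|\le s^2$.

Each point $x\in P$ will receive coordinates
$$f_b(x)\in[k]\quad(b\in B),\qquad h_{i,a}(x)\in[s]\quad(i\in[k],\ a\in A).$$
These define the *pieces*
$$P(i,a,b,j)=\{x\in P: f_b(x)=i,\ h_{i,a}(x)=j\}.$$
For a set $\mathcal Y$ of quadruples $(i,a,b,j)$, let $\rho(\mathcal Y)$ be the probability that a point with independent uniform coordinates lies in none of the pieces indexed by $\mathcal Y$.

**Lemma 3.4.** *For large $s$, the coordinates can be chosen so that:*

1. *every piece has between $(1-\delta/2)\nu$ and $(1+\delta/2)\nu$ points;*
2. *two pieces with different pairs $(i,a)$ share at most $\log s$ points;*
3. *whenever $|\mathcal Y|\le ks\log s$ and $\rho(\mathcal Y)\ge s^{\delta-1}$, the pieces indexed by $\mathcal Y$ miss at least $\frac12s^{\delta-1}|P|$ points.*

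*Proof.* Choose all coordinates independently and uniformly. There are $s^{1+o(1)}$ pieces. The size of each is binomial with mean $\nu$, so by lemma 2.4 the first property fails with probability $o(1)$.

A point lies in two given pieces with different $(i,a)$ with probability at most $s^{-2}$. The pieces therefore share at least $t$ points with probability at most $\binom{|P|}ts^{-2t}\le1/t!$. For $t=\lceil\log s\rceil$ this is $s^{-\omega(1)}$, so the second property fails with probability $o(1)$.

For a fixed $\mathcal Y$ as in the third property, the number of missed points is binomial with mean at least $s^{\delta-1}|P|=s^{1+\delta-o(1)}$. It falls below half its mean with probability at most $\exp(-s^{1+\delta-o(1)})$. There are only $\exp(O(s\log^2s))$ choices of $\mathcal Y$, so a union bound finishes the proof. $\square$

We fix such coordinates. They depend only on the constants $\delta$ and $s$, so the reduction is deterministic.

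*Proof of lemma 3.3.* Take a label cover instance from theorem 2.7. A *block* $\beta$ consists of a vertex $v\in V$ and an ordered $k$-tuple of distinct edges $e_i=u_iv$. Each $u\in U$ occurs in exactly $\Delta$ blocks, so there are $|U|\Delta/k$ blocks.

The vertices of $G$ are the pairs $(\beta,x)$ with $\beta$ a block and $x\in P$. For $u\in U$, $a\in A$ and $j\in[s]$, define the *standard clique*
$$S(u,a,j)=\bigcup_{(\beta,i):\,u_i=u}\{\beta\}\times P(i,a,\pi_{e_i}(a),j).$$
Two vertices are adjacent if some standard clique contains both. Set $K=s|U|$. The construction takes polynomial time.

The graph has $K\Delta\nu$ vertices, and $(1+\delta)s\le\Delta\nu\le(1+2\delta)s$. By the first property in lemma 3.4, every standard clique has size between $s$ and $(1+3\delta)s$.

*Other cliques are small.* Each vertex lies in at most $D=k|A|$ standard cliques. Two standard cliques with the same $(u,a)$ and different $j$ are disjoint. By the second property in lemma 3.4, any other two distinct standard cliques share at most $\Delta\log s$ vertices.

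Let $Q$ be a clique with at least two vertices that lies in no standard clique, and take $z\in Q$. The standard cliques through $z$ cover $Q$, so one of them, say $S$, has $|Q\cap S|\ge|Q|/D$. Now take $z'\in Q\setminus S$. The standard cliques through $z'$ differ from $S$ and cover $Q\cap S$, so $|Q\cap S|\le D\Delta\log s$. Hence
$$|Q|\le D^2\Delta\log s=s^{o(1)}.\tag{3.1}$$
In particular, $G$ satisfies both size conditions of the lemma.

*Value $1$ gives a yes-instance.* Let $\sigma$ satisfy all edges. A vertex $(\beta,x)$ lies in $S(u_i,\sigma(u_i),j)$ if and only if $i=f_{\sigma(v)}(x)$ and $j=h_{i,\sigma(u_i)}(x)$. Thus the $K$ cliques $S(u,\sigma(u),j)$ partition the vertices.

*Value at most $(\log s)^{-3}$ gives a no-instance.* Suppose that at most $(1-4\delta)K\log s$ cliques cover $G$. Whenever one of them lies in a standard clique, replace it by that standard clique. Let $\mathcal S$ be the family of standard cliques obtained.

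Let $y(u,a)$ be the fraction of $j\in[s]$ with $S(u,a,j)\in\mathcal S$, and put
$$Y(\beta)=\sum_{i=1}^k\sum_{a\in A}y(u_i,a).$$
The average of $Y(\beta)$ over all blocks is $k|\mathcal S|/K\le(1-4\delta)k\log s$. Call $\beta$ *light* if $Y(\beta)\le(1-3\delta)k\log s$. By Markov's inequality, at least a fraction $\delta$ of the blocks are light.

Call $a$ *popular* for $u$ if $y(u,a)\ge\delta$. Call a block *agreeing* if there are $i\ne i'$ and popular labels $a$ for $u_i$ and $a'$ for $u_{i'}$ with $\pi_{e_i}(a)=\pi_{e_{i'}}(a')$. We claim that less than a fraction $\delta/2$ of all blocks are both light and agreeing.

Suppose otherwise. In a light block, each $u_i$ has at most $\Lambda=k\delta^{-1}\log s$ popular labels. Label each $u\in U$ independently with a uniformly random popular label, or arbitrarily if it has none. With probability at least $\delta/(2\Lambda^2)$, a random block then has two edges that project to the same label. By a union bound over pairs of positions, two random distinct edges at a random $v\in V$ do so with probability at least $\delta/(2k^2\Lambda^2)$. The same bound holds for two independent edges at $v$, since an edge agrees with itself. Label each $v$ by the projection along a random incident edge. The expected fraction of satisfied edges is at least
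$$\frac{\delta}{2k^2\Lambda^2}=\Omega\big((\log s)^{-2}\big).$$
This exceeds the value for large $s$, which proves the claim.

Thus at least a fraction $\delta/2$ of the blocks are light and not agreeing. Fix such a block $\beta$. Within it, $\mathcal S$ covers the pieces indexed by
$$\mathcal Y=\{(i,a,\pi_{e_i}(a),j):S(u_i,a,j)\in\mathcal S\},$$
and $|\mathcal Y|=sY(\beta)\le ks\log s$. For $b\in B$ and $i\in[k]$, put
$$t_{b,i}=\sum_{a:\,\pi_{e_i}(a)=b}y(u_i,a),\qquad g_{b,i}=\prod_{a:\,\pi_{e_i}(a)=b}\big(1-y(u_i,a)\big).$$
Given its coordinates $f_b$, a random point is missed with probability $\prod_bg_{b,f_b}$. Therefore
$$\rho(\mathcal Y)=\prod_{b\in B}\frac1k\sum_{i=1}^kg_{b,i}.\tag{3.2}$$

Fix $b$. At most one position has a popular label that projects to $b$. Call this position $i_0$, choosing it arbitrarily if there is none. For $0\le y\le\delta$ we have $1-y\ge e^{-y/(1-\delta)}$. By convexity, the average of the numbers $g_{b,i}$ with $i\ne i_0$ is then at least
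$$g=\exp\Big(-\frac{\sum_{i\ne i_0}t_{b,i}}{(1-\delta)(k-1)}\Big).$$
With $\tau=\min\{1,t_{b,i_0}\}$, we also have $g_{b,i_0}\ge1-\tau\ge(1-\tau)g$. It follows that
$$\frac1k\sum_ig_{b,i}\ge g\Big(1-\frac\tau k\Big)\ge g\,e^{-\tau/(k-1)}\ge\exp\Big(-\frac{\sum_it_{b,i}}{(1-\delta)(k-1)}\Big).$$
Substitute this into equation (3.2). Using $k-1\ge(1-\delta)k$ and $1-3\delta\le(1-\delta)^3$, we obtain
$$\rho(\mathcal Y)\ge\exp\Big(-\frac{Y(\beta)}{(1-\delta)^2k}\Big)\ge s^{\delta-1}.$$

The third property in lemma 3.4 now applies to each light block that is not agreeing. Hence $\mathcal S$ misses at least
$$\frac\delta2\cdot\frac{s^{\delta-1}}2\cdot K\Delta\nu\ge\frac\delta4Ks^\delta$$
vertices. By equation (3.1), the other cliques of the cover contain only $Ks^{o(1)}$ vertices in total. This is a contradiction for large $s$. $\square$

We can now translate the gap in the number of cliques into a gap in the threshold.

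**Theorem 3.5.** *Fix $\varepsilon>0$.*

1. *For every sufficiently large fixed $q$, it is NP-hard to distinguish instances with a $q$-lumping from instances with no $\big((1+\varepsilon)q/\log q\big)$-lumping, even if all counts equal $1$.*
2. *For all fixed $q$ and $W$ with $q/W$ sufficiently large, it is NP-hard to distinguish instances with a $q$-lumping from instances with no $\exp\big((1+\varepsilon)q/W\big)$-lumping, even if all counts lie in $\{1,W\}$.*

*Proof.* Take $\delta$ sufficiently small in terms of $\varepsilon$.

For the first part, use lemma 3.3 with $s=q$ and give every vertex count $1$. A yes-instance has a $q$-lumping. In a no-instance, every partition into cliques has more than $(1-4\delta)K\log q$ lumps. Some lump therefore has count less than
$$\frac{(1+3\delta)q}{(1-4\delta)\log q}\le(1+\varepsilon)\frac q{\log q}.$$

For the second part, put $\kappa=\lceil q/W\rceil$ and use lemma 3.3 with $s=\lceil e^{\kappa/(1-4\delta)}\rceil$. Give every vertex count $1$, and add $\kappa K$ new levels of count $W$, each adjacent to all other levels.

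In a yes-instance, adding $\kappa$ new levels to each of the $K$ cliques gives a $q$-lumping. In a no-instance, every partition into cliques has more than $(1-4\delta)K\log s\ge\kappa K$ lumps. One of them contains no new level, so its count is at most $(1+3\delta)s$. This is less than $\exp((1+\varepsilon)q/W)$ when $q/W$ is large. $\square$

**Remark 3.6.** The reduction from the partition problem in [Kon26] is polynomial when the counts are written in binary. The counts above are bounded, so theorem 3.5 also holds when the sample is listed explicitly. Since it concerns only the constraints, it applies to the supervised nominal problems of [Kon26, Sec. 4] as well.

### 3.3 Algorithms

The following theorem matches these bounds.

**Theorem 3.7.** *Fix $\varepsilon>0$ and an integer $q$ that is sufficiently large in terms of $\varepsilon$. Given an instance with counts in $[W]$ that has a $q$-lumping, one can find in deterministic polynomial time a lumping with threshold*
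$$(1-\varepsilon)\frac q{\log q}-W.$$

We round the linear relaxation of Koning's integer program [Kon26, Eq. 3.5] to an overlapping cover, and then divide the levels among the chosen cliques.

**Balanced Covers.** If each level is covered about $\log q$ times on average, a given level can be covered noticeably more often with probability $q^{-c}$, for a small $c>0$. This is too likely for the local lemma to exclude at every level. We therefore bound only the average overlap within each clique.

The proof uses the local lemma twice, first to reduce the degrees, as in [Fei08]. The second application groups coefficients by magnitude, a device also used by Harvey [Har15].

**Lemma 3.8.** *Fix a rational $\delta\in(0,\frac1{10}]$ and a sufficiently large integer $q$. Let $\mathcal F$ be a multiset of subsets of $L$, each with count in $[q,3q)$, such that every level lies in between $q^2-3q$ and $q^2+3q$ members. In deterministic polynomial time one can find $\mathcal F'\subseteq\mathcal F$ such that*
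$$1\le\deg(l)\le2\lceil\log^2q\rceil\quad\text{for all }l\in L$$
*and*
$$\sum_{l\in C}\frac{N(l)}{\deg(l)}\ge(1-8\delta)\frac q{\log q}\quad\text{for all }C\in\mathcal F',$$
*where $\deg(l)$ is the number of members of $\mathcal F'$ containing $l$.*

*Proof.* We treat copies of a set as distinct members. Every member has fewer than $3q$ levels. Put
$$d=\lceil\log^2q\rceil,\qquad\lambda=\lceil(1+4\delta)\log q\rceil.$$

*First round.* Keep each member of $\mathcal F$ independently with probability $d/q^2$. The bad event for a level is that the number of kept members containing it lies outside $[(1-\delta)d,(1+\delta)d]$. The mean of this number is within $3d/q$ of $d$. By lemma 2.4, the bad event has probability at most $2e^{-\delta^2d/12}\le q^{-5}$.

Each bad event depends on at most $2q^2$ variables, and each variable affects at most $3q$ events. Thus condition (2.1) holds with all weights equal to $q^{-4}$ and $\eta=3q^{-3}$. Lemma 2.6 gives $\mathcal F_1\subseteq\mathcal F$ in which every level lies in between $(1-\delta)d$ and $(1+\delta)d$ members.

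*Overlaps.* For $C,C'\in\mathcal F_1$, possibly equal, let $\alpha(C,C')=N(C\cap C')/N(C)$. Summing level by level gives
$$\sum_{C'}\alpha(C,C')\le(1+\delta)d,\qquad \sum_C\alpha(C,C')\le\frac{(1+\delta)d\,N(C')}q\le4d.\tag{3.3}$$
For integers $0\le j\le\log_2(3q)$, let
$$\mathcal N_j(C)=\{C'\in\mathcal F_1:2^{-j-1}<\alpha(C,C')\le2^{-j}\}.$$
These classes partition the members that meet $C$. By equation (3.3), each $\mathcal N_j(C)$ has at most $2^{j+3}d$ members. Likewise, each $C'$ belongs to $\mathcal N_j(C)$ for at most $2^{j+3}d$ choices of $C$.

*Second round.* Form $\mathcal F'$ by keeping each member of $\mathcal F_1$ independently with probability $\lambda/d$. For $C\in\mathcal F_1$, set
$$Y_{C,j}=\sum_{C'\in\mathcal N_j(C)\cap\mathcal F'}\alpha(C,C').$$
By equation (3.3), $\sum_j\mathbb EY_{C,j}\le(1+\delta)\lambda$.

There are two kinds of bad events. The event $M_l$ is that no kept member contains $l$. It satisfies
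$$\mathbb P(M_l)\le e^{-(1-\delta)\lambda}\le q^{-1-2\delta}.$$
The event $O_{C,j}$ is that $Y_{C,j}>\mathbb EY_{C,j}+\delta\lambda/(j+1)^2$. Lemma 2.4 with $b=2^{-j}$ gives
$$\mathbb P(O_{C,j})\le\exp\Big(-\frac{\delta^22^j\lambda}{5(j+1)^4}\Big)\le q^{-2\gamma_j},\qquad\text{where }\gamma_j=\frac{\delta^22^j}{10(j+1)^4}.$$
The number $\gamma=\min_{j\ge0}\gamma_j$ depends only on $\delta$ and lies in $(0,\delta]$.

Choose the weights $x(M_l)=q^{-1-\delta}$ and $x(O_{C,j})=q^{-\gamma_j}$. For large $q$ they are at most $\frac12$. The events affected by one variable have total weight at most
$$3q^{-\delta}+8d\sum_j2^jq^{-\gamma_j}\le3q^{-\delta}+8d\,q^{-\gamma/2}\sum_{j\ge0}2^je^{-\gamma_j/2}.$$
The last series converges, so for large $q$ we may take $\eta=q^{-\gamma/3}$.

We now check condition (2.1). For $M_l$ it holds because $2\eta\operatorname{var}(M_l)\le4d\eta=o(1)$. For $O_{C,j}$ we have $j=O(\log q)$, so that, uniformly in $j$,
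$$2\eta\operatorname{var}(O_{C,j})\le2^{j+4}d\eta=\frac{160(j+1)^4d\eta}{\delta^2}\,\gamma_j\le\gamma_j.$$
It therefore suffices that $q^{-2\gamma_j}\le\frac12q^{-\gamma_j}e^{-\gamma_j}$, which holds once $(q/e)^\gamma\ge2$. Since $q$ is fixed, the boundedness conditions of lemma 2.6 hold too. We obtain an outcome with no bad event.

*Conclusion.* In this outcome $1\le\deg(l)\le(1+\delta)d$ for every level. For every $C\in\mathcal F'$,
$$\frac1{N(C)}\sum_{l\in C}N(l)\deg(l)=\sum_jY_{C,j}\le(1+\delta)\lambda+\sum_{j\ge0}\frac{\delta\lambda}{(j+1)^2}\le(1+3\delta)\lambda.$$
By the Cauchy–Schwarz inequality, for large $q$,
$$\sum_{l\in C}\frac{N(l)}{\deg(l)}\ge\frac{N(C)^2}{\sum_{l\in C}N(l)\deg(l)}\ge\frac q{(1+3\delta)\lambda}\ge(1-8\delta)\frac q{\log q}.\qquad\square$$

**From a Cover to a Lumping.** Overlaps are removed by the standard rounding of fractional assignments [LST90; BD05]. We include the short argument.

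**Lemma 3.9.** *Let $\mathcal F'$ cover $L$, and let all counts be at most $W$. In polynomial time, each level can be assigned to one member containing it so that every $C\in\mathcal F'$ receives a count of at least $\sum_{l\in C}N(l)/\deg(l)-W$.*

*Proof.* Send a flow of $N(l)/\deg(l)$ from each level $l$ to each member containing it. If the edges with positive flow contain a cycle, alternately raise and lower the flow along it until one edge becomes empty. This preserves the total at every node. Repeating it leaves a forest.

Root every tree at a member of $\mathcal F'$, and assign each level to its parent. A member receives the whole of every level that sends it flow, except possibly its own parent. That parent sends at most $W$. $\square$

The steps are combined in algorithm 3.1.

> **Algorithm 3.1** Relaxed Nominal Lumping
>
> 1. List the family $\mathcal C$ of all cliques with count in $[q,3q)$.
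> 2. Find $x\ge0$ with $\sum_{C\in\mathcal C:\,l\in C}x_C=1$ for every $l\in L$.
> 3. Round $q^2x$ to an integer vector $z$ by lemma 2.5. Let $\mathcal F$ contain $z_C$ copies of each $C$.
> 4. Compute $\mathcal F'$ by lemma 3.8.
> 5. Assign the levels by lemma 3.9 and return the nonempty parts.

*Proof of theorem 3.7.* If $W\ge q/\log q$, the partition into singletons suffices. Otherwise, run algorithm 3.1 with a rational $0<\delta\le\min\{\varepsilon/8,1/10\}$.

Every clique in $\mathcal C$ has fewer than $3q$ levels, so step 1 takes $m^{O(q)}$ time. By lemma 2.2, some $q$-lumping uses only cliques from $\mathcal C$. The linear program in step 2 is therefore feasible, and it can be solved in polynomial time.

Its matrix has at most $3q$ ones in each column. After step 3, every level thus lies in between $q^2-3q$ and $q^2+3q$ members of $\mathcal F$. By lemmas 3.8 and 3.9, every returned part has count at least $(1-8\delta)q/\log q-W$. Each part is a subset of a clique and hence a clique. $\square$

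**Large Counts.** When $W$ exceeds $q/\log q$, theorem 3.7 gives nothing directly. We can still apply it after changing the counts, because a level that meets the relaxed threshold by itself may be given any sufficiently large count.

*Proof of theorem 3.2.* An algorithm for problem 3.1 can be run on any instance up to its time bound, and its output can be checked. Hence theorem 3.5 gives the upper bounds in both parts. Theorem 3.7 gives the lower bound in the first part.

For the lower bound in the second part, fix $\varepsilon\in(0,1)$ and let $\mu=\min\{\log q,q/W\}$, which tends to infinity. Put
$$r=\lceil e^{(1-\varepsilon)\mu}\rceil,\qquad R=\lceil3r/\varepsilon\rceil,\qquad q'=\lfloor\mu R\rfloor.$$
Then $q'=O(q^{1-\varepsilon}\log q)$, so $q'\le q$ for large $q$. Moreover, $\log q'=(1-\varepsilon+o(1))\mu$. Define new counts in $[R]$ by
$$N'(l)=\begin{cases}N(l)&\text{if }N(l)<r,\\ R&\text{otherwise.}\end{cases}$$

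Let $C$ be a lump of a $q$-lumping. If $R\ge W$, then $N'\ge N$, so $N'(C)\ge q\ge q'$. If $R<W$, then $N'\ge(R/W)N$, so $N'(C)\ge Rq/W\ge q'$. In both cases the new instance has a $q'$-lumping.

Apply theorem 3.7 to it, with $\varepsilon/3$, $q'$ and $R$ in place of $\varepsilon$, $q$ and $W$. For large $q$, every returned lump $C$ satisfies
$$N'(C)\ge R\Big(\frac{1-\varepsilon/3}{1-\varepsilon}-1-o(1)\Big)\ge\frac{\varepsilon R}3\ge r.$$
Either $C$ contains a level with $N(l)\ge r$, or $N(C)=N'(C)$. In both cases $N(C)\ge r$. Thus $\log r^*(q,W)\ge(1-\varepsilon)\mu$ for large $q$.

Finally, the thresholds we use in both parts are $o(q)$, and so is $W$. Corollary 2.3 therefore gives the statement about entropy. $\square$

### 3.4 Star Factors

Lemma 3.8 does not require the sets to be cliques. Applied to neighbourhoods, it sharpens the theorem of Alon and Wormald [AW10, Thm. 1.2].

**Corollary 3.10.** *Every $d$-regular graph has a spanning forest of stars in which each star has at least $(1-o(1))d/\log d$ edges, where $o(1)$ tends to zero as $d\to\infty$. The constant $1$ is optimal.*

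*Proof.* Put $q=d$ and give every vertex count $1$. Let $\mathcal F$ contain $q$ copies of the open neighbourhood of each vertex $z$, each tagged with $z$. Every vertex lies in exactly $q^2$ members. Apply lemmas 3.8 and 3.9, and let $Z$ be the set of tags that occur in $\mathcal F'$.

Every vertex is now assigned to a neighbour in $Z$, and each $z\in Z$ receives at least $(1-8\delta)q/\log q-1$ vertices. By the degree bound in lemma 3.8, each vertex has at most $2\lceil\log^2q\rceil$ neighbours in $Z$. Make each $z\in Z$ the centre of a star whose leaves are the vertices outside $Z$ assigned to it. These stars form a spanning forest. Since $\delta$ can be arbitrarily small, they have the claimed size.

The centres of a spanning star forest form a dominating set. For each $c<1$ and large $d$, there are $d$-regular graphs in which every dominating set contains at least a fraction $c\log d/d$ of the vertices [AW10, Sec. 2]. This proves optimality. $\square$

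## 4 The Strict Problem

### 4.1 Problem Formalisation

We now require the threshold to be met exactly. To separate optimisation from feasibility, we supply one valid lumping. In this section $q$ is part of the input and the counts have no upper bound.

**Problem 4.1.** Given an instance, a positive integer $q$ and a $q$-lumping, find a $q$-lumping of maximal empirical entropy.

**Theorem 4.2.** *Problem 4.1 can be approximated in polynomial time with additive error $\log3$. For every fixed $\varepsilon\in(0,\log3]$, achieving additive error $\log3-\varepsilon$ is NP-hard, even when the sample is listed explicitly.*

### 4.2 Characterisation

*Proof of the hardness in theorem 4.2.* We reduce from the NP-complete problem of deciding whether a graph $\Gamma$ with $g$ vertices has a clique of size $s$, where $1\le s\le g$ [Kar72]. Fix an integer $T\ge3$ with
$$\theta\log(3\theta)>\log3-\varepsilon,\qquad\text{where }\theta=1-1/T.$$
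Put $q=Tg$. For each $i\in[3q]$, create a level $z_i$ of count $q-s$, and a level $(x,i)$ of count $1$ for every vertex $x$ of $\Gamma$. The sample size is polynomial in $g$. The preference graph has the following edges:

- $(x,i)$ is joined to $(x',i)$ when $xx'$ is an edge of $\Gamma$;
- $(x,i)$ is joined to $(x,i')$ for all $i'\ne i$;
- $z_i$ is joined to every $(x,i)$;
- $z_{3j-2},z_{3j-1},z_{3j}$ form a triangle for each $j\in[q]$.

The triangles and the columns $\{x\}\times[3q]$ form a $q$-lumping, which we supply with the input.

Call a lump *mixed* if it contains both kinds of level. A mixed lump consists of a single $z_i$ and levels $(x,i)$ whose first coordinates form a clique of $\Gamma$. It can reach count $q$ only if that clique has at least $s$ vertices.

In a $q$-lumping with no mixed lump, no $z_i$ can be alone, so every triangle is a lump. Each triangle has count $3(q-s)\ge3\theta q$. Together they hold a fraction $(q-s)/(q-s+g)\ge\theta$ of the sample. The entropy is then at most
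$$\log(n/q)-\theta\log(3\theta).$$

If $\Gamma$ has a clique $Q$ of size $s$, take the lumps $\{z_i\}\cup(Q\times\{i\})$ and cut every remaining column into three equal parts. All lumps have count exactly $q$, so the entropy is $\log(n/q)$.

An algorithm with additive error $\log3-\varepsilon$ thus returns a mixed lump if and only if $\Gamma$ has a clique of size $s$. $\square$

### 4.3 Algorithm

The matching algorithm only splits the supplied lumps. It is an entropy analogue of the greedy factor-three bound in [DEGL09, Thm. 7].

*Proof of the approximation in theorem 4.2.* Call a level *heavy* if its count is at least $q$. Apply the following rules for as long as possible.

1. If a lump contains a heavy level and the rest of the lump has count at least $q$, split that level off.
2. If a lump contains no heavy level and has count at least $3q$, split it as in lemma 2.2.

Both rules preserve validity, and there are fewer than $m$ splits. Let $L'$ be the result.

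Put $\Phi(C)=\sum_{l\in C}N(l)\log\max\{N(l),q\}$. In any $q$-lumping, the lump containing $l$ has count at least $\max\{N(l),q\}$. The optimal entropy is therefore at most $\log n-\Phi(L)/n$. Since
$$\hat H(L')=\log n-\frac1n\sum_{C\in L'}N(C)\log N(C),$$
it suffices to show that every $C\in L'$ satisfies
$$N(C)\log N(C)-\Phi(C)\le N(C)\log3.\tag{4.1}$$

If $C$ has no heavy level, this follows from $N(C)<3q$. Otherwise, $C$ consists of a heavy level of count $h$ and other levels of total count $t<q$. Since $h+t\le2h$, the left side of equation (4.1) is
$$h\log\frac{h+t}h+t\log\frac{h+t}q\le(h+t)\log2+q\log\frac hq\le(h+t)\Big(\log2+\frac1e\Big).$$
The last step uses $\log y\le y/e$. As $\log2+1/e<\log3$, equation (4.1) follows. $\square$

## 5 Conclusion

Assuming $\mathrm P\ne\mathrm{NP}$, the hardness of nominal lumping can be measured precisely. For large fixed $q$ and positive counts of size $o(q/\log q)$, polynomial time costs a factor $(1+o(1))\log q$ in the threshold. For counts up to $W=o(q)$, the attainable threshold is determined to first order in its logarithm. When $q$ is part of the input, the threshold is strict and a valid lumping is supplied, the cost is exactly $\log3$ in entropy.

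Algorithm 3.1 is a theoretical result: its guarantee needs a large $q$, and the degree of its running time grows with $q$. We have also not determined the leading constant of $r^*(q,W)$ when $W$ is a constant multiple of $q/\log q$.
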